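\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\drm}{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Consistent estimation from suprema data: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Blanchet-Scalliet, Dorobantu, Gay, Maume-Deschamps and Ribereau
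estimate the parameters of a stationary Ornstein-Uhlenbeck process from its
daily suprema, and they prove a consistency theorem for their least squares
estimator. This paper gives a short proof of that theorem from first
principles. The supremum over a day is below a level exactly when the opening
value of the day is below a random threshold which is independent of the past.
This identity yields both the continuity of the model in its parameters and a
summable bound on the covariances of the observations. The proof uses no hitting
time law, no mixing inequality and no ergodic theorem. It does not require a
compact parameter set, and it comes with a finite sample bound.
\end{abstract}

\section{Introduction}

Many long temperature records contain daily extremes but not the temperature
curve itself. To evaluate the risk of a heat wave from such a record, the authors
of \cite{BDG} fit a stationary Ornstein-Uhlenbeck (OU) process. They match, by
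least squares at finitely many levels, the cumulative distribution function (cdf)
of the daily supremum with its empirical version. The result which justifies the
method, and to which their theoretical section leads, is the consistency theorem
\cite[Proposition 3.6]{BDG}: almost surely, every limit point of the estimators
gives the true values of the cdf at the chosen levels.

In \cite{BDG}, the cdf is first computed from the Bessel bridge representation of
the hitting time density in \cite{APP}. The suprema are then shown to be
$\rho$-mixing by adapting Theorem 2.1 of \cite{GM}, which in dimension one
amounts to Gebelein's inequality \cite{Geb}. The pointwise ergodic theorem gives
the convergence of the empirical cdf, and the criterion is finally expanded along
a convergent subsequence of estimators. This last step also uses, tacitly, that
the cdf is continuous in the parameters. One could instead quote general theorems
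on Gaussian processes, for ergodicity \cite{Mar} and for the absence of atoms in
the law of the supremum \cite{Ylv}, but the work would then lie in these theorems
and in the ergodic theorem.

Our purpose is to remove all of these ingredients. We write the event that a
supremum is at most $a$ as $\{Z\leq M\}$, where $Z$ is a single Gaussian variable
and $M$ is independent of $Z$ and of the past. Probabilities and conditional
probabilities of this event are then averages of the standard normal cdf $\Phi$.
The model is continuous because $\Phi$ is continuous, and the covariances decay
because $\Phi$ is Lipschitz.

The devices that we combine are classical. The Brownian representation of the OU
process is Doob's \cite{Doo}. Solving a barrier constraint for one Gaussian
coordinate is a known idea in conditional Monte Carlo simulation (see
\cite{GGP}). Passing from a variance bound to a strong law through the squares is
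Rajchman's method (see \cite[Section 5.1]{Chu}), and the final triangle
inequality is the usual one for minimum distance estimators \cite{Wol}. What we
add is the observation that one threshold identity supplies all the probabilistic
input of the theorem.

Section \ref{sec:problem} fixes the model and the estimator. Section
\ref{sec:tools} contains the whole proof, and Section \ref{sec:conclusion}
concludes. The Bessel bridge formula and the $\rho$-mixing inequality of
\cite{BDG} are no longer needed. As they have their own interest, the Appendix
gives short direct proofs of both, along known lines.

\section{Estimation Problem}
\label{sec:problem}

Let $D=[0,\infty[\,\times\R\times\,]0,\infty[$. For $\theta=(\beta,\mu,l)\in D$,
the stationary OU process with parameter $\theta$ solves
\[
\mathrm{d}X_t=l\beta(\mu-X_t)\drm t+\sqrt{\beta}\drm B_t,
\qquad X_0\sim\Ncal\Big(\mu,\frac1{2l}\Big),
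\]
where $B$ is a Brownian motion independent of $X_0$. It is the continuous
Gaussian process with mean $\mu$ and covariance $\e^{-l\beta|t-s|}/(2l)$. Only
its law matters here, so, comparing covariances, we may take
\begin{equation}\label{eq:doob}
X_t=\mu+\frac{\e^{-l\beta t}}{\sqrt{2l}}\,Z_{l\beta t},
\qquad Z_s=W_{\e^{2s}},
\end{equation}
with $W$ a standard Brownian motion. The process $Z$ has independent increments
and $Z_s\sim\Ncal(0,\e^{2s})$. We put $\F_s=\sigma(Z_u,\ 0\leq u\leq s)$.

Fix a step $h>0$. The data are the suprema
$S_i=\sup_{ih\leq t<(i+1)h}X_t$, $0\leq i<n$, of a process with unknown parameter
$\theta_0=(\beta_0,\mu_0,l_0)\in D$, where $\beta_0>0$. The common cdf of the
$S_i$ under a parameter $\theta$ and the empirical cdf are
\[
F^*(a,\theta,h)=\P(S_0\leq a),\qquad
F_n^*(a)=\frac1n\sum_{i=0}^{n-1}\ind_{S_i\leq a}.
\]
Given real levels $s_1,\dots,s_{N_q}$, let
\[
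\Psi(\theta)=\big(F^*(s_j,\theta,h)\big)_{1\leq j\leq N_q},\qquad
Q_n(\theta)=\sum_{j=1}^{N_q}\big[F^*(s_j,\theta,h)-F_n^*(s_j)\big]^2 .
\]
The estimator $\widehat\theta_n$ of \cite{BDG} minimizes $Q_n$ over a set of
parameters containing $\theta_0$. We shall only use that
\begin{equation}\label{eq:min}
\widehat\theta_n\in D\qquad\text{and}\qquad
Q_n(\widehat\theta_n)\leq Q_n(\theta_0).
\end{equation}

\section{Theoretical Tools}
\label{sec:tools}

For $a\in\R$ and $\theta\in D$, we write $b=(a-\mu)\sqrt{2l}$ and
$\tau=l\beta h$, and we define the thresholds
\[
M_s=\min_{0\leq v\leq1}\Big[b\,\e^{s+v\tau}-(Z_{s+v\tau}-Z_s)\Big],
\qquad s\geq0 .
\]
Being a function of the increments of $Z$ after time $s$, the variable $M_s$ is
independent of $\F_s$.

\subsection{Cdf of the supremum}

\begin{proposition}\label{prop:cdf}
We have $F^*(a,\theta,h)=\E[\Phi(M_0)]$, and this is a continuous function of
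$(a,\theta)\in\R\times D$.
\end{proposition}

This proposition and the next one both come from the following identity.

\begin{lemma}\label{lem:threshold}
For every $i\geq0$, $\{S_i\leq a\}=\{Z_{i\tau}\leq M_{i\tau}\}$.
\end{lemma}

\begin{proof}
Let $s=i\tau$. By \eqref{eq:doob} and the continuity of paths, $S_i\leq a$ means
that $Z_{s+v\tau}\leq b\,\e^{s+v\tau}$ for all $v\in[0,1]$. Subtract
$Z_{s+v\tau}-Z_s$ from both sides.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cdf}]
As $Z_0$ is standard normal and independent of $M_0$, we have
$\P(Z_0\leq M_0)=\E[\Phi(M_0)]$. For each path of $Z$, the threshold $M_0$ is the
minimum over $v\in[0,1]$ of a continuous function of $(v,a,\theta)$, so it is
continuous in $(a,\theta)$. Dominated convergence ends the proof.
\end{proof}

\subsection{Covariance bound}

In place of a mixing property, we bound only the covariances which occur in the
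variance of $F_n^*(a)$.

\begin{proposition}\label{prop:cov}
Suppose that $\beta>0$, and let $I_i=\ind_{S_i\leq a}$. For $i\geq0$ and
$k,n\geq1$,
\[
|\Cov(I_i,I_{i+1+k})|\leq\frac{1}{\pi\sqrt{\e^{2k\tau}-1}}
\qquad\text{and}\qquad
\Var[F_n^*(a)]\leq\frac1n\Big(\frac34+\frac1\tau\Big).
\]
\end{proposition}

\begin{proof}
Let $u=(i+1)\tau$, $s=u+k\tau$ and $\sigma^2=\e^{2s}-\e^{2u}$. The $\sigma$-field
$\F_u$, the increment $Z_s-Z_u\sim\Ncal(0,\sigma^2)$ and the threshold $M_s$ are
mutually independent. By Lemma \ref{lem:threshold},
\[
\E[I_{i+1+k}\mid\F_u]=\P(Z_s-Z_u\leq M_s-Z_u\mid\F_u)=g(Z_u),
\qquad g(z)=\E\Big[\Phi\Big(\frac{M_s-z}{\sigma}\Big)\Big].
\]
Now $I_i$ is $\F_u$-measurable, $|I_i-\E I_i|\leq1$ and
$0\leq\Phi'\leq1/\sqrt{2\pi}$. Hence
\[
|\Cov(I_i,I_{i+1+k})|
=\big|\E\big[(I_i-\E I_i)\big(g(Z_u)-g(0)\big)\big]\big|
\leq\frac{\E|Z_u|}{\sigma\sqrt{2\pi}}=\frac{\e^u}{\pi\sigma},
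\]
which is the first bound. The covariances at lags $0$ and $\pm1$ are at most
$1/4$, so
\[
n\Var[F_n^*(a)]
\leq\frac34+\frac2\pi\sum_{k\geq1}\frac1{\sqrt{\e^{2k\tau}-1}}
\leq\frac34+\frac{2}{\pi\tau}\int_0^\infty\frac{\mathrm{d}t}{\sqrt{\e^{2t}-1}} .
\]
The substitution $x=\e^{-t}$ shows that the integral equals $\pi/2$.
\end{proof}

\subsection{Consistency of the estimation}

We now obtain \cite[Proposition 3.6]{BDG}, without its compactness assumption.

\begin{theorem}\label{thm:main}
Let $(\widehat\theta_n)_{n\geq1}$ satisfy \eqref{eq:min}. Almost surely,
$\Psi(\widehat\theta_n)\to\Psi(\theta_0)$, and every limit point $\theta^*\in D$
of $(\widehat\theta_n)$ satisfies $\Psi(\theta^*)=\Psi(\theta_0)$.
\end{theorem}

\begin{proof}
The variable $F_n^*(s_j)$ has mean $F^*(s_j,\theta_0,h)$. Proposition
\ref{prop:cov} therefore gives $\E[Q_n(\theta_0)]\leq C/n$, with
$C=N_q\big(\frac34+\frac1{l_0\beta_0h}\big)$. Thus $\sum_mQ_{m^2}(\theta_0)$ has
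finite expectation, and $Q_{m^2}(\theta_0)\to0$ a.s. For $m^2\leq n<(m+1)^2$, we
have $|F_n^*-F_{m^2}^*|\leq(n-m^2)/n\leq2/m$. It follows that
$Q_n(\theta_0)\to0$ a.s.

Next, $\sqrt{Q_n(\theta)}$ is the Euclidean distance from $\Psi(\theta)$ to the
vector $(F_n^*(s_j))_j$. By the triangle inequality and \eqref{eq:min},
\begin{equation}\label{eq:triangle}
\|\Psi(\widehat\theta_n)-\Psi(\theta_0)\|
\leq\sqrt{Q_n(\widehat\theta_n)}+\sqrt{Q_n(\theta_0)}
\leq2\sqrt{Q_n(\theta_0)}\longrightarrow0\quad\text{a.s.}
\end{equation}
The claim on limit points follows, since $\Psi$ is continuous by Proposition
\ref{prop:cdf}.
\end{proof}

\begin{remark}
On a compact set $\Theta\subset D$ containing $\theta_0$, the continuous function
$Q_n$ has a minimizer $\widehat\theta_n$. If $\Psi$ is injective on $\Theta$, the
only possible limit point is $\theta_0$, so $\widehat\theta_n\to\theta_0$ a.s.
This is \cite[Remark 3.7]{BDG}.
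\end{remark}

\begin{remark}
For a measurable $\widehat\theta_n$, squaring \eqref{eq:triangle} and taking
expectations gives, for every $n\geq1$,
\[
\E\|\Psi(\widehat\theta_n)-\Psi(\theta_0)\|^2
\leq\frac{N_q}{n}\Big(3+\frac{4}{l_0\beta_0h}\Big).
\]
\end{remark}

\section{Conclusion and further directions}
\label{sec:conclusion}

The consistency of the least squares estimator follows from the independence of
Brownian increments and a second moment computation, once each observation is
written as a comparison between a Gaussian variable and an independent threshold.

As in \cite{BDG}, the convergence of the parameters themselves relies on the
injectivity of $\Psi$, which is supported there by numerical tests. We have not
addressed this separate question. The formula $F^*=\E[\Phi(M_0)]$ may help to
study it, since it expresses the cdf for all parameters through the same Brownian
path.

\section{Appendix}

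Here we prove Propositions 3.1 and 3.5 of \cite{BDG}. Nothing in this appendix is
used above, and we claim no novelty for its methods.

\subsection{Bessel bridge formula}

\begin{proposition}\label{prop:bessel}
For $a\in\R$, $t>0$ and $\theta\in D$ with $\beta>0$,
\begin{multline*}
F^*(a,\theta,t)=\Phi\big((a-\mu)\sqrt{2l}\big)\\
-\int_{-\infty}^a\int_0^{t\beta}
\e^{-\frac l2[(a-\mu)^2+(x-\mu)^2-u]}\,
\frac{a-x}{\pi\sqrt{2u^3/l}}\,\e^{-\frac{(a-x)^2}{2u}}\,
\E\Big[\e^{-\frac{l^2}2\int_0^u(r_s-a+\mu)^2\drm s}\Big]\drm u\drm x,
\end{multline*}
with $r$ a three-dimensional Bessel bridge of length $u$ from $0$ to $a-x$.
\end{proposition}

We change measure as in \cite{APP}. The bridge is identified by the next lemma, a
form of Williams' time reversal theorem, which we check by a known computation on
densities (see \cite{Imh} and \cite[Section 3.1]{Her}). Let $p_u$ be the
$\Ncal(0,u)$ density and, for $y,z>0$,
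\[
k_u(y,z)=p_u(z-y)-p_u(z+y),\qquad q_u(y)=\frac yu\,p_u(y).
\]
Let $w$ be a Brownian motion started at $y$, and let $H$ be its hitting time of
$0$. By the reflection principle, $H$ has density $u\mapsto q_u(y)$, and $w$
killed at $H$ has transition density $k$. The three-dimensional Bessel process
has transition density $\frac zyk_u(y,z)$ from $y>0$, and $2zq_u(z)$ from $0$
\cite[Chapter VI, \S3]{RY}.

\begin{lemma}\label{lem:bridge}
Given $H=u$, the path $(w_s)_{s\leq u}$ has the law of $(r_{u-s})_{s\leq u}$,
with $r$ a three-dimensional Bessel bridge of length $u$ from $0$ to $y$.
\end{lemma}

\begin{proof}
Let $0=v_0<v_1<\dots<v_m<u$ and $z_0=y$. Since $k$ is symmetric, the density of
$(r_{u-v_1},\dots,r_{u-v_m})$ at $(z_1,\dots,z_m)$ is
\[
\frac{2z_mq_{u-v_m}(z_m)}{2yq_u(y)}
\prod_{i=1}^m\frac{z_{i-1}}{z_i}\,k_{v_i-v_{i-1}}(z_i,z_{i-1})
=\frac{q_{u-v_m}(z_m)\prod_{i=1}^mk_{v_i-v_{i-1}}(z_{i-1},z_i)}{q_u(y)} .
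\]
By the Markov property, the last numerator is the joint density of
$(w_{v_1},\dots,w_{v_m},H)$ on $\{H>v_m\}$. The denominator is the density of
$H$. So, for almost every $u$, the two continuous processes have the same
finite-dimensional laws at rational times, and hence the same law.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bessel}]
Let $c=a-\mu$. Given $X_0=x<a$, the process $Y_s=a-X_{s/\beta}$ starts at
$y=a-x$, and has drift $-l(Y_s-c)$ and unit diffusion coefficient. By It\^o's
formula, the stochastic exponential of $-l\int(w-c)\drm w$ is
\[
L_s=\exp\Big(-\frac l2\big[(w_s-c)^2-(x-\mu)^2-s\big]
-\frac{l^2}2\int_0^s(w_v-c)^2\drm v\Big).
\]
It is bounded on $[0,t\beta]$, so it is a martingale there. Girsanov's theorem,
optional stopping and Lemma \ref{lem:bridge} show that $Y$ reaches $0$ by time
$t\beta$ with probability
\[
\E[L_H\ind_{H\leq t\beta}]
=\int_0^{t\beta}\e^{-\frac l2[c^2-(x-\mu)^2-u]}\,q_u(y)\,
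\E\Big[\e^{-\frac{l^2}2\int_0^u(r_s-c)^2\drm s}\Big]\drm u .
\]
We integrate over $x<a$ against the density $\sqrt{l/\pi}\,\e^{-l(x-\mu)^2}$ of
$X_0$, and subtract the result from $\P(X_0<a)=\Phi(c\sqrt{2l})$. This gives the
stated expression for $\P(\max_{[0,t]}X<a)$. That probability equals
$F^*(a,\theta,t)$, because $F^*$ is continuous in $a$ by Proposition
\ref{prop:cdf}.
\end{proof}

\subsection{Mixing property}

\begin{proposition}\label{prop:rho}
Let $s,r\geq0$, and let $U$ and $V$ be square-integrable functions of
$(X_v)_{v\leq s}$ and $(X_v)_{v\geq s+r}$ respectively, for instance functions of
the running suprema on these two periods. Then
\[
|\Cov(U,V)|\leq\e^{-l\beta r}\sqrt{\Var[U]\Var[V]}.
\]
\end{proposition}

The following lemma is Gebelein's inequality \cite{Geb}. We reach it through the
corresponding inequality for partial sums, due to Dembo, Kagan and Shepp
\cite{DKS}, which has a short martingale proof.

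\begin{lemma}\label{lem:gebelein}
If $0<t\leq T$ and $G=f(W_T)$ is square-integrable, then
$\Var\big[\E[G\mid W_t]\big]\leq\frac tT\Var[G]$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be the increments of $W$ over $n$ equal parts of $[0,T]$.
Put $G_k=\E[G\mid\xi_1,\dots,\xi_k]$ and $\Delta_k=G_k-G_{k-1}$. For
$1\leq k<n$, independence gives
\[
\E[\Delta_{k+1}\mid\xi_2,\dots,\xi_{k+1}]
=\E[G\mid\xi_2,\dots,\xi_{k+1}]-\E[G\mid\xi_2,\dots,\xi_k].
\]
This variable has the law of $\Delta_k$, because $G$ is symmetric in the $\xi_i$.
Hence $\E[\Delta_k^2]\leq\E[\Delta_{k+1}^2]$. The $\Delta_k$ are orthogonal, so
$\Var[G_k]\leq\frac kn\Var[G]$. For $k=\lceil nt/T\rceil$, the Markov property
gives $\E[G\mid W_t]=\E[G_k\mid W_t]$, whose variance is at most $\Var[G_k]$. Let
$n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rho}]
Let $t=\e^{2l\beta s}$, $T=\e^{2l\beta(s+r)}$ and $G=\E[V\mid W_T]$. By
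\eqref{eq:doob} and the Markov property of $W$, we have
$\Cov(U,V)=\Cov(U,\E[G\mid W_t])$. The Cauchy-Schwarz inequality, Lemma
\ref{lem:gebelein} and $\Var[G]\leq\Var[V]$ give the bound.
\end{proof}

\end{document}
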